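\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Large and Uniform Power Improvements on Weak-Instrument Robust Tests in Two-Sample Summary-Data Mendelian Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-sample summary-data Mendelian randomization (MR) with weak instruments, the mrCLR test is recommended because the conditional likelihood ratio test on which it is modeled is nearly optimal under homoskedasticity. We show that mrCLR can be improved by nearly the largest possible amount with no loss anywhere. Suppose that some four instruments have exposure-to-outcome standard error ratios of which no three are equal. Then any sign-symmetric event of polynomially small conditional null probability can be added to the rejection region, up to a small randomization, while the size stays exactly $\alpha$ and the finite-sample power strictly increases at every alternative. As the number $L$ of instruments grows, the largest gain tends to $1-\alpha$, even if the ratios differ by only $\exp\{-o(\sqrt L)\}$. For fixed $L$, one dominating test is uniformly consistent and is efficient under strong instruments in almost every direction. In contrast, mrCLR is uniformly consistent at all null values if and only if the ratios vary by a factor of at most $3+2\sqrt2$. We conclude by showing that, for almost every covariance matrix, the conditional quasi-likelihood ratio tests used in econometrics are also dominated by uniformly consistent tests.
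\end{abstract}

\section{Introduction}

Mendelian randomization (MR) treats genetic variants as instrumental variables (IV) for the effect of an exposure on an outcome. In its most common form, one study reports the estimated association of each variant with the exposure, and an independent study reports its association with the outcome. The associations with the exposure are often weak. For this setting, \citet{wang2019} proposed three tests whose size does not depend on instrument strength. They recommended mrCLR, an adaptation of the conditional likelihood ratio (CLR) test of \citet{moreira2003}. It had the highest power in their simulations, in line with the numerical near-optimality of the CLR test under homoskedasticity \citep{ams2006}.

This paper asks how much power an investigator gives up by following that recommendation. No uniformly most powerful test exists, so one expects that a competitor which does much better than mrCLR at some alternatives must do worse at others. We study competitors that are not allowed to do worse anywhere. The answer turns on a feature of summary data. The mrCLR test equals the homoskedastic CLR test when the two studies have proportional covariance matrices. In practice, allele frequencies and variant-specific sample sizes differ between studies, and proportionality is at best approximate.

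Several works in econometrics study optimality under weak instruments. With homoskedastic errors, \citet{chj2009} showed that the Anderson--Rubin test is admissible and that the CLR test is a limit of admissible tests, while \citet{amy2019} found numerically that the CLR test is not always very close to the relevant power envelope. \citet{montiel2020} characterized admissible similar tests. The closest work is \citet{mrs2026}. They showed that under general covariance matrices, conditional quasi-likelihood ratio (CQLR) tests \citep{kleibergen2005} can have power near their size at well-separated alternatives, and that the test based on the full likelihood ratio has no such failure. Such comparisons leave open whether CQLR tests make up for these failures at other alternatives. Inadmissibility results for \emph{estimators} under weak identification are given by \citet{am2022,am2026}. Separately, the power enhancement principle \citep{fly2015,kp2019} adds an event of vanishing null probability to a rejection region. It improves a test asymptotically, but it raises the finite-sample size, and recalibrating the size may lower the power somewhere.

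Our contribution is an exact, finite-sample form of power enhancement for mrCLR, with an exponent that does not depend on the number of instruments (Theorem~\ref{thm:main}). We use it to construct tests that have strictly higher power than mrCLR at every alternative and whose advantage approaches $1-\alpha$ with many weak instruments (Theorem~\ref{thm:many}). We also show that efficiency and uniform consistency can be obtained at no cost (Theorem~\ref{thm:eff}), determine when mrCLR lacks them (Theorem~\ref{thm:mrclr}), and extend the construction to CQLR tests (Theorem~\ref{thm:cqlr}). All proofs are in the Appendix.

\section{Setup and Method}

\subsection{Review: Summary Data and the mrCLR Test}\label{sec:review}

Let $\widehat\gamma,\widehat\Gamma\in\reals^L$ be the estimated associations of $L$ instruments with the exposure and the outcome. We test $H_0:\beta=\beta_0$ at level $\alpha\in(0,1)$, with $\gamma\in\reals^L$ unrestricted.

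\begin{assumption}\label{as:model}
The vectors $\widehat\gamma\sim N\{\gamma,\diag(\sigma_{\gamma j}^2)\}$ and $\widehat\Gamma\sim N\{\beta\gamma,\diag(\sigma_{\Gamma j}^2)\}$ are independent, and the standard errors are known and positive.
\end{assumption}

\begin{assumption}\label{as:het}
Let $k_j=\sigma_{\gamma j}/\sigma_{\Gamma j}$. There are four instruments of which no three have the same $k_j$.
\end{assumption}

Assumption~\ref{as:model} is the limiting model of \citet{wang2019} for uncorrelated instruments; Section~\ref{sec:general} allows correlation. Under Assumption~\ref{as:het}, label the four instruments so that $k_1\le k_2\le k_3\le k_4$, and measure their heterogeneity by
\[
\eta=\frac{(k_3-k_1)(k_4-k_2)\,k_1^4}{k_4^6}\in(0,1).
\]

The statistics $S$ and $R$ of \citet{wang2019} have coordinates
\[
S_j=\frac{\widehat\Gamma_j/\sigma_{\Gamma j}-\beta_0k_j\widehat\gamma_j/\sigma_{\gamma j}}{(1+\beta_0^2k_j^2)^{1/2}},\qquad
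R_j=\frac{\beta_0k_j\widehat\Gamma_j/\sigma_{\Gamma j}+\widehat\gamma_j/\sigma_{\gamma j}}{(1+\beta_0^2k_j^2)^{1/2}}.
\]
They are independent, with $S\sim N(\mu,I_L)$ and $R\sim N(\nu,I_L)$, where
\begin{equation}\label{eq:means}
\nu_j+i\mu_j=\frac{\gamma_j}{\sigma_{\gamma j}}\,\frac{(1+i\beta k_j)(1-i\beta_0k_j)}{(1+\beta_0^2k_j^2)^{1/2}}.
\end{equation}
Let $J$ and $E$ be diagonal with entries $J_j=k_j/(1+\beta_0^2k_j^2)$ and $E_j=\beta_0k_jJ_j$. Then
\begin{equation}\label{eq:rank}
\mu=(\beta-\beta_0)(J\nu-E\mu),\qquad (J\nu-E\mu)_j=\gamma_j(\sigma_{\Gamma j}^2+\beta_0^2\sigma_{\gamma j}^2)^{-1/2}.
\end{equation}
Hence $\theta=(\mu,\nu)$ lies in the closed cone $\Theta$ on which $\mu$ and $J\nu-E\mu$ are linearly dependent.

Write $Q_S=\|S\|^2$, $Q_R=\|R\|^2$ and $Q_{SR}=S^\T R$. The mrCLR statistic is the larger root of $t^2-(Q_S-Q_R)t-Q_{SR}^2$. The test, denoted $\phi$, rejects when this root exceeds its conditional null quantile $c(Q_R)$. Put $b(q)=c(q)+q$. As for the CLR test \citep{ams2007,andrews2016}, the acceptance region given $R=r$ is the ellipsoid
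\begin{equation}\label{eq:ellipsoid}
A(r)=\left\{s:\ \frac{(s^\T u)^2}{c(q)}+\frac{\|s\|^2-(s^\T u)^2}{b(q)}\le1\right\},
\end{equation}
where $u=r/\|r\|$ and $q=\|r\|^2$. Its standard normal probability is $1-\alpha$.

A test is a measurable function $\psi(S,R)\in[0,1]$ giving the probability of rejection, and $\pi_\psi$ is its power function. We say that $\psi$ \emph{dominates} $\phi$ if $\pi_\psi=\alpha$ everywhere on $H_0$ and $\pi_\psi>\pi_\phi$ whenever $\beta\ne\beta_0$ and $\gamma\ne0$. When $\gamma=0$ the data do not depend on $\beta$, so no improvement is possible there.

\subsection{Exact Power Enhancement}

\begin{theorem}\label{thm:main}
For each $\alpha\in(0,1)$ there is a number $N$, depending only on $\alpha$, with the following property. Suppose Assumptions~\ref{as:model} and~\ref{as:het} hold, fix $\beta_0$, and put $\tau=(L+Q_R)/\eta$. Let $\cB\subset\{Q_R\ge1\}$ be any event that is unchanged by $S\mapsto-S$ and satisfies
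\[
\PP_{H_0}(\cB\mid R)\le\tau^{-N}.
\]
Then there is a test $\psi$ that dominates mrCLR and satisfies $|\psi-\max(\phi,\one_{\cB})|\le1/\tau$.
\end{theorem}

Thus an investigator may choose any second two-sided test and reject, up to a small randomization, when either mrCLR rejects or the conditional p-value of the second test is at most $\tau^{-N}$. Neither size nor power is sacrificed at any parameter value. No admissible test can have this property.

The reason is geometric. By \eqref{eq:rank}, all likelihood ratios in the model solve a common system of second-order differential equations, of the type studied by \citet{john1938}. With four instruments, these equations can be combined so that every second derivative is taken in a direction tangent to the boundary of the acceptance region. Integrating by parts along the boundary leaves a normal derivative multiplied by a curvature term. Under Assumption~\ref{as:het}, this term is not identically zero. We obtain an explicit rearrangement of rejection probability near the boundary that preserves size and raises power. Its gain is large enough to pay for $\cB$.

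\subsection{Many Weak Instruments}

Because $A(r)$ is convex and symmetric, the power of mrCLR is never below $\alpha$. No test can therefore gain more than $1-\alpha$ over it. The next theorem shows that dominating tests reach this bound in the limit.

\begin{theorem}\label{thm:many}
Consider designs that satisfy Assumptions~\ref{as:model} and~\ref{as:het}, with $L\to\infty$. There are tests $\psi_L$, each dominating mrCLR, such that $\pi_{\psi_L}\to1$ and $\pi_\phi\to\alpha$ along all alternatives with
\begin{equation}\label{eq:sparse}
\frac{\max_j\mu_j^2}{\log(L/\eta)}\to\infty,\qquad \|\mu\|^4+\|\mu\|^2\|\nu\|^2=o(L).
\end{equation}
In particular, if $\log(1/\eta)=o(\sqrt L)$, then $\sup_{\beta,\gamma}(\pi_{\psi_L}-\pi_\phi)\to1-\alpha$.
\end{theorem}

Condition \eqref{eq:sparse} describes a few informative variants among many nearly irrelevant ones. It is well known that a maximum can detect sparse signals that a sum of squares misses \citep{acp2011}. The new assertion is that this power can be had with no finite-sample loss at any other alternative, including the dense ones that favor mrCLR. A very small departure from proportionality, in only four of the instruments, is enough.

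\subsection{Efficiency and Consistency with a Fixed Number of Instruments}

Now fix the design. Call a test \emph{uniformly consistent} if its power tends to one along every sequence with $\|\mu\|\to\infty$. This is the frontier of \citet{mrs2026}: no level-$\alpha$ test has power tending to one while $\|\mu\|$ stays bounded. Let $c_\infty$ be the $1-\alpha$ quantile of $\chi_1^2$, and put
\[
\pi^*=\PP\{\chi_1^2(\|\mu\|^2)>c_\infty\},
\]
where the argument of $\chi_1^2$ is its noncentrality. This is the power of the two-sided test that knows the direction of $\gamma$, and it is the usual efficiency benchmark under strong instruments.

\begin{theorem}\label{thm:eff}
Suppose Assumptions~\ref{as:model} and~\ref{as:het} hold, and fix $\beta_0$ and $\alpha$. There is a uniformly consistent test $\psi$ that dominates mrCLR and has the following property. If $\|\gamma\|\to\infty$ and $\gamma/\|\gamma\|\to\gamma_*$, with $\beta$ varying arbitrarily, then $\pi_\psi-\pi^*\to0$, provided that $\beta_0=0$ or that $k_j$ takes at least three values on the support of $\gamma_*$.
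\end{theorem}

This test differs from mrCLR on events whose null probability does not vanish. Under strong instruments it switches to the efficient score direction $JR$ of \citet{kleibergen2005}. The following calculation shows how much is gained.

\begin{theorem}\label{thm:mrclr}
Suppose Assumption~\ref{as:model} holds with $L\ge2$, and let $\kappa=\max_jk_j/\min_jk_j$.
\begin{enumerate}
\item[(a)] Let $\beta_0=0$, $\|\nu\|\to\infty$, $\nu/\|\nu\|\to v$ and $\|\mu\|\to a$. Then $\pi_\phi\to\PP\{\chi_1^2(e_va^2)>c_\infty\}$, where $e_v=(v^\T Jv)^2/\|Jv\|^2$. The minimum of $e_v$ is $4\kappa/(1+\kappa)^2$.
\item[(b)] The mrCLR test is uniformly consistent for every $\beta_0$ if and only if $\kappa\le3+2\sqrt2$. For larger $\kappa$, take $\beta=-\beta_0=(\min_jk_j\max_jk_j)^{-1/2}$. There is a ray of values of $\gamma$ along which $\|\mu\|\to\infty$ and
\[
\pi_\phi\to\PP\left\{\chi_1^2>c_\infty\frac{\kappa^2-6\kappa+1}{(\kappa+1)^2}\right\}.
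\]
\end{enumerate}
\end{theorem}

Both limiting gains can be arbitrarily close to $1-\alpha$ when $\kappa$ is large, already with $L=4$. For illustration, let $\alpha=0.05$. With $\kappa=4$ and $a=2.8$, the limiting power in the least favorable direction rises from $0.61$ to $0.80$. With $\kappa=20$, the mrCLR confidence set in (b) contains $-\beta$, which has the wrong sign, with limiting probability $0.88$. For the dominating test this probability tends to zero.

\subsection{Correlated Instruments and CQLR Tests}\label{sec:general}

Let $(\widehat\Gamma-\beta_0\widehat\gamma,\widehat\gamma)$ now be jointly normal with an arbitrary known positive definite covariance matrix, with blocks $\Sigma_{11},\Sigma_{12},\Sigma_{21},\Sigma_{22}$. This covers correlated variants, overlapping samples, and IV regression with heteroskedastic or autocorrelated errors. Put $\Sigma_{2\cdot1}=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$ and
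\begin{align*}
S&=\Sigma_{11}^{-1/2}(\widehat\Gamma-\beta_0\widehat\gamma),&
R&=\Sigma_{2\cdot1}^{-1/2}(\widehat\gamma-\Sigma_{21}\Sigma_{11}^{-1/2}S),\\
J&=\Sigma_{11}^{-1/2}\Sigma_{2\cdot1}^{1/2},&
E&=-\Sigma_{11}^{-1/2}\Sigma_{21}\Sigma_{11}^{-1/2}.
\end{align*}
Again $(S,R)\sim N(\theta,I_{2L})$ and $\mu=(\beta-\beta_0)(J\nu-E\mu)$. For invertible matrices $D$ and $W$, let $\phi_{D,W}$ be the test with acceptance region \eqref{eq:ellipsoid}, where now $u=Dr/\|Dr\|$ and $q=\|Wr\|^2$. Then mrCLR is $\phi_{I,I}$, and the two CQLR tests considered by \citet{mrs2026} are $\phi_{J,I}$ and $\phi_{J,J}$.

\begin{theorem}\label{thm:cqlr}
Suppose there are $s,r\in\reals^L$ with $s^\T Dr=0$ and $\|s\|=\|Wr\|$ such that
\begin{equation}\label{eq:four}
s,\qquad Dr,\qquad JW^\T Wr+Es,\qquad JD^\T s-EDr
\end{equation}
are linearly independent. Then there are $\eta>0$ and $q_0$ such that the conclusion of Theorem~\ref{thm:main} holds for $\phi_{D,W}$, with $\tau=(L+q)/\eta$ and $\cB\subset\{q\ge q_0\}$. If $D=J$, then $\phi_{D,W}$ is dominated by a uniformly consistent test.

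For every $L\ge4$ and $\beta_0$, both CQLR tests satisfy the condition for Lebesgue-almost every covariance matrix. There are covariance matrices for which the largest gain of the dominating test is arbitrarily close to $1-\alpha$.
\end{theorem}

\section{Summary, Limitations, and Recommendations}

We have shown that the weaknesses of mrCLR and CQLR tests are not the price of good power elsewhere. They can be removed while power increases at every alternative. Inverting the dominating tests gives confidence sets with exact coverage that include each false value with smaller probability whenever $\gamma\neq0$.

The results have several limitations. The covariance matrices are treated as known. The dominance theorems do not cover $L\le3$ or exactly proportional covariances, where our curvature term vanishes. We have not computed the exponent $N$, and the value given by the proof is large. The dominance is exact in finite samples, but the large gains are established only in the stated limits. Finally, our tests are randomized, although the complete class theorem of \citet{mt1967} allows each to be replaced by an at least equally powerful test whose conditional acceptance regions are convex.

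For practice, we suggest inspecting the ratios $k_j$ before using mrCLR. Theorem~\ref{thm:mrclr} translates their range into a worst-case loss of efficiency and identifies when values of the wrong sign can remain in the confidence set even with strong instruments. More generally, the near-optimality of the homoskedastic CLR test among invariant tests should not be read as a guarantee for its heteroskedastic adaptations.

\appendix
\section{Appendix: Proofs}

\subsection{Two Lemmas}

In Sections A.1 and A.2, $C$ denotes a positive constant that depends only on $\alpha$ and may change from line to line.

\begin{lem}\label{lem:crit}
Let $L\ge2$. Then $c_\infty\le c(q)\le L/\alpha$ and $1/L\le b'(q)\le1$. The function $c$ is smooth, and its first four derivatives are bounded in absolute value by $(L+q)^C$. For fixed $L$, $c(q)\to c_\infty$ and $b'(q)\to1$ as $q\to\infty$. For $0<t\le1$, the standard normal probability of $(1+t)A(r)\setminus A(r)$ is at least $t/C$.
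\end{lem}

\begin{proof}
The ellipsoid lies in the slab $|s^\T u|\le\sqrt c$ and contains the ball of radius $\sqrt c$. This gives the bounds on $c$. Letting $b\to\infty$ gives the limit of $c$. By convexity, $(1+t)A$ contains the $t\sqrt c$-neighborhood of $A$. By the Gaussian isoperimetric inequality \citep{borell1975}, its probability is at least $\Phi\{\Phi^{-1}(1-\alpha)+t\sqrt{c_\infty}\}$. This proves the last claim.

Regard $c$ and $b$ as free variables. The probability of the ellipsoid is
\[
\Psi(c,b)=\EE\,\mathrm{CDF}_{\chi_L^2}\bigl[\{U^2/c+(1-U^2)/b\}^{-1}\bigr],
\]
where $U$ is one coordinate of a uniform unit vector. Its partial derivatives of order at most four are bounded by $(L+q)^C$, because $c_\infty\le c\le b\le q+L/\alpha$. Letting $t\downarrow0$ above gives $c\Psi_c+b\Psi_b\ge1/C$. Both partial derivatives are nonnegative, so $\Psi_c+\Psi_b\ge1/(Cb)$. Implicit differentiation of $\Psi(c,c+q)=1-\alpha$ now gives the derivative bounds, and also $b'=\Psi_c/(\Psi_c+\Psi_b)$.

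By the divergence theorem, $c\Psi_c$ and $b\Psi_b$ are the same positive multiple of the integrals of $\omega_1^2$ and $1-\omega_1^2$ over the unit sphere, with weight $\exp[-\{c\omega_1^2+b(1-\omega_1^2)\}/2]$. The weight is nondecreasing in $\omega_1^2$, so the weighted mean of $\omega_1^2$ is at least $1/L$. Thus $b\Psi_b\le(L-1)c\Psi_c$ and $1\ge b'\ge\{1+(L-1)c/b\}^{-1}$.
\end{proof}

The second lemma is an anti-concentration inequality for polynomials, in the spirit of \citet{cw2001}. Let $\mathbb M=\mathbb S^{L-1}\times\mathbb S^{L-1}$, with its uniform measure.

\begin{lem}\label{lem:poly}
For each $m$ there is $C_m$ such that the following hold for all $L\ge2$ and all real polynomials $p,p_1,p_2$ of degree at most $m$ on $\mathbb M$.
\begin{enumerate}
\item[(i)] $\sup|p_1p_2|\ge C_m^{-1}\sup|p_1|\sup|p_2|$.
\item[(ii)] If $f>0$ and $\log f$ is $\Lambda$-Lipschitz with $\Lambda\ge L$, then $\int p^2f\ge\Lambda^{-C_m}\sup p^2\int f$.
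\end{enumerate}
\end{lem}

\begin{proof}
(i) Restrict to a product of two great circles that contains a maximizer of $|p_1|$ and a maximizer of $|p_2|$. The restrictions lie in a fixed finite-dimensional space of trigonometric polynomials, in which a product of nonzero elements is nonzero. The claim follows by compactness.

(ii) A trigonometric polynomial $g$ of degree at most $2m$ satisfies $\int_I|g'|\le C_m|I|^{-1}\int_I|g|$ on each interval $I$ of length at most one. To see this, substitute the tangent of half the angle measured from the center of $I$. This reduces the claim to algebraic polynomials, for which it follows from scaling and equivalence of norms.

Let $X$ generate the rotations in one coordinate plane of one factor of $\mathbb M$. It preserves polynomials of degree at most $2m$. Cut each of its orbits into angular intervals of length between $1/(2\Lambda)$ and $1/\Lambda$. On each interval $f$ varies by a factor of at most $e$. Hence $\int|Xg|f\le C_m\Lambda\int|g|f$ for every such polynomial $g$.

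The Laplacians $\Delta_1,\Delta_2$ of the two spheres are each a sum of fewer than $L^2$ operators $X^2$. By expansion in spherical harmonics,
\[
\prod_{j=1}^{2m}\left\{1+\frac{\Delta_1}{j(j+L-2)}\right\}\left\{1+\frac{\Delta_2}{j(j+L-2)}\right\}
\]
maps $g$ to its mean $\bar g$. Therefore $|\bar g|\int f\le\Lambda^{C_m}\int|g|f$. Take $g=p^2$. The polynomials of degree at most $m$ form a rotation-invariant space, so the diagonal of its reproducing kernel is constant and equals its dimension. This gives $\sup p^2\le(2L+1)^m\bar g$ and completes the proof.
\end{proof}

\subsection{The General Construction}

Let $L\ge4$ and $\phi=\phi_{D,W}$, and write $z=(s,r)$. Define $\lambda(z)\ge0$ by letting $\lambda^2$ be the quadratic form in \eqref{eq:ellipsoid}, so that $\phi=\one\{\lambda>1\}$. Put
\[
G=\tfrac12b(\lambda^2-1)=\tfrac12\{\|s\|^2+q(s^\T u)^2/c-b\},\qquad \cS=\{G=0\}.
\]
A \emph{slice} is the part of $\cS$ on which $q$ has a given value.

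Let $\bar J,\bar E$ be $4\times L$ matrices, and define linear maps $\ell_1(s,r)=(s_1,\dots,s_4)^\T$ and $\ell_2(s,r)=\bar Jr-\bar Es$. Let $\bar\Theta$ be the set of $\theta$ for which $\ell_1(\theta)$ and $\ell_2(\theta)$ are linearly dependent. Fix a smooth function $\xi$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Define a symmetric $2L\times2L$ matrix $M(z)$ and the curvature term $\Omega(z)$ by
\[
a^\T Ma=\xi(q)\det[\ell_1(\nabla G),\ell_2(\nabla G),\ell_1(a),\ell_2(a)]\quad(a\in\reals^{2L}),\qquad
\Omega=\operatorname{tr}(M\nabla^2G).
\]
Polarizing the determinant shows that
\begin{equation}\label{eq:null}
M\nabla G=0,\qquad \theta^\T M\theta=0\quad(\theta\in\bar\Theta).
\end{equation}

We record $\Omega$ at points with $s^\T Dr=0$ and $q\ge1$. There $\nabla G=(s,-b'W^\T Wr)$. Put $a=(Dr,D^\T s)$. Apart from its $rr$ block, the Hessian of $G$ is the identity in the $ss$ block plus $q\,aa^\T/(c\|Dr\|^2)$. The $rr$ block of $M$ is zero, so
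\begin{equation}\label{eq:omega}
\Omega=\frac{q}{c\|Dr\|^2}\det[\ell_1(\nabla G),\ell_2(\nabla G),\ell_1(a),\ell_2(a)]
-\sum_{j=1}^4\det[\ell_1(\nabla G),\ell_2(\nabla G),e_j,\bar Ee_j],
\end{equation}
where $e_j$ is the $j$th coordinate vector of the appropriate dimension.

\begin{prop}\label{prop}
There is $N=N(\alpha)$ with the following property. Let $0<\eta\le1$, $1\le q_0\le1/\eta$ and $\tau=(L+q)/\eta$. Suppose that $\bar J,\bar E,D^{\pm1},W^{\pm1}$ have operator norms at most $1/\eta$, and that $\max|\Omega|\ge\tau^{-2}$ on every slice with $q\ge q_0$. Let $\cB\subset\{q\ge q_0\}$ be symmetric in $s$, with conditional null probability at most $\tau^{-N}$.

Then there is a test $\psi$ such that $|\psi-\max(\phi,\one_\cB)|\le1/\tau$, $\psi=1$ on $\{\lambda\ge2\}$, and $\pi_\psi=\alpha$ when $\mu=0$. Moreover, for every $\theta\in\bar\Theta$ and every $z_0\in\cS$ with $q(z_0)\ge\max(q_0,\|\theta\|)$,
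\begin{equation}\label{eq:margin}
\pi_\psi(\theta)-\pi_\phi(\theta)\ge\|\mu\|^2\,\tau(z_0)^{-NL}\exp(-\|z_0-\theta\|^2/2).
\end{equation}
\end{prop}

\begin{proof}
We take an integer $n$ large in terms of $\alpha$, and then $N$ large in terms of $\alpha$ and $n$. The constant $C$ depends on neither. Since $\tau\ge4$, constant factors can be absorbed into $\tau^C$. By Lemma~\ref{lem:crit}, on $\{q\ge1/2,\ 1/2\le\lambda\le2\}$ the norm of $z$ and the derivatives of $G$ up to order four are bounded by $\tau^C$. The same then holds for $M$, $\Omega$ and their first two derivatives.

Parametrize $\cS$ by $x=\sqrt q$ and $(v,\omega)\in\mathbb M$, through
\[
r=xW^{-1}v,\qquad s=\{\sqrt c\,uu^\T+\sqrt b\,(I-uu^\T)\}\omega.
\]
Let $\sigma$ be surface measure on $\cS$ divided by $\|\nabla G\|$. In these coordinates,
\begin{equation}\label{eq:sigma}
d\sigma=c^{1/2}b^{(L-3)/2}|\det W|^{-1}x^{L-1}\,dx\,dv\,d\omega,
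\end{equation}
where $dv$ and $d\omega$ are surface measures. If a general point is written as $(\lambda s,r)$ with $(s,r)\in\cS$, Lebesgue measure is $b\lambda^{L-1}d\lambda\,d\sigma$. Let $\varphi$ be the standard normal density on $\reals^{2L}$. For $\lambda\ge1$ the standard normal probability of $\lambda A(r)$ is at most $\lambda^L$ times that of $A(r)$. Hence $\int\varphi\,d\sigma\le L/c_\infty$.

Fix $\theta\in\bar\Theta$. Put $F(z)=e^{\theta^\T z}$ and $y=\mu^\T s$, and define a nonnegative measure on $\cS$ by
\[
dm_\theta=y\sinh(y)\,e^{\nu^\T r}\varphi\,d\sigma.
\]

\emph{Step 1: an identity on the boundary.} Let $\check\Omega(s,r)=\Omega(-s,r)$. The function $P=\Omega\check\Omega$ is even in $s$. Define
\[
\chi=b\varphi\tau^{-n}\Omega^5\check\Omega^6,\qquad
Y=\frac{(s,0)}{b\lambda^2},\qquad
Z=\dv(\chi M)+\chi\Omega Y,\qquad h=-\dv Z.
\]
None of these depends on $\theta$. We have $Y\cdot\nabla G=1$, and \eqref{eq:null} gives $\dv(\chi M)\cdot\nabla G=-\chi\Omega$. Thus $Z\cdot\nabla G=0$.

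Suppose a smooth vector field $V$ satisfies $V\cdot\nabla G=0$ on $\{|G|<c_\infty/4\}$, and that $V$ and its derivatives have Gaussian decay there. Then $\int\dv V\,d\sigma=0$. Indeed, $g(G)\dv V=\dv\{g(G)V\}$ integrates to zero for smooth $g$ supported near zero, and we may let $g$ approach a point mass.

Apply this first to $V=\chi M\nabla F$. Since $\operatorname{tr}(M\nabla^2F)=F\theta^\T M\theta=0$, it gives $\int\dv(\chi M)\cdot\nabla F\,d\sigma=0$. Applying it next to $V=FZ$ yields
\begin{equation}\label{eq:identity}
\int hF\,d\sigma=\int\chi\Omega\,Y\cdot\nabla F\,d\sigma
=\int\tau^{-n}P^6\,ye^{y}e^{\nu^\T r}\varphi\,d\sigma=\int\tau^{-n}P^6\,dm_\theta.
\end{equation}
The last equality uses the symmetry $s\mapsto-s$.

\emph{Step 2: the test.} Each term of $h$ contains at most two derivatives of $\Omega^5\check\Omega^6$ and so has a factor $P^3$. Hence $|h|\le n^2\tau^{C-n}\varphi|P|^3$ on $\cS$. Define two functions on $\cS$, both even in $s$:
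\[
H=\tau^{-3n/4}\varphi|P|^3,\qquad w=\tau^{-n/2}|P|^3.
\]
For large $n$ we have $|h|\le H$ and $w\le\tau^{C-n/2}$. For $(s,r)\in\cS$, set
\[
\delta_1(\lambda s,r)=\frac{1}{2wb\lambda^{L-1}\varphi(\lambda s,r)}\times
\begin{cases}h+H,&1-w<\lambda\le1,\\ h-H,&1<\lambda<1+w,\end{cases}
\]
and set $\delta_1=0$ elsewhere. Then $\delta_1\ge0$ where $\phi=0$, and $\delta_1\le0$ where $\phi=1$. In this layer $\lambda^{L-1}\varphi(\lambda s,r)\ge\varphi(s,r)/2$, so $|\delta_1|\le C\tau^{-n/4}\le1/(2\tau)$.

Next, set
\[
\delta_2=(1-1/\tau)(1-\phi)\one_\cB-\varrho(r)\one\{1<\lambda<1+\tau^{-n}\},
\]
where $\varrho(r)$ makes the conditional null mean of $\delta_2$ zero. By Lemma~\ref{lem:crit}, for large $N$,
\[
0\le\varrho\le\tau^{C+n-N}\one\{q\ge q_0\}\le1/(2\tau).
\]
Therefore $\psi=\phi+\delta_1+\delta_2$ takes values in $[0,1]$ and has the two pointwise properties claimed.

\emph{Step 3: the change in power.} We have $e^{\|\theta\|^2/2}(\pi_\psi-\pi_\phi)=\int(\delta_1+\delta_2)F\varphi\,dz$. Integration over $\lambda$ gives
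\[
\int\delta_1F\varphi\,dz=\int e^{y+\nu^\T r}\left\{h\,\frac{\sinh(wy)}{wy}-H\,\frac{\cosh(wy)-1}{wy}\right\}d\sigma,
\]
with the ratios defined by continuity at zero. When $\mu=0$ this vanishes by \eqref{eq:identity}. The contribution of $\delta_2$ also vanishes, so $\pi_\psi=\alpha$.

In general, since $|h|\le H$ and $H,w$ are even, the last display differs from $\int hF\,d\sigma$ by at most
\[
\int He^{\nu^\T r}\left[\cosh(y)\left\{\frac{\sinh(wy)}{wy}-1\right\}+\sinh(y)\frac{\cosh(wy)-1}{wy}\right]d\sigma.
\]
The square bracket is at most $w\,y\sinh(y)\,e^{2w|y|}$. This follows from $w\le1$, from $|y|\cosh y\le(1+|y|)|\sinh y|$, and from the bounds $\sinh(t)/t-1\le t^2e^t/6$ and $\cosh t-1\le t^2e^t/2$ for $t>0$. Note that $Hw=\tau^{-5n/4}P^6\varphi$.

The function $\delta_2$ is even in $s$ and has conditional null mean zero. Thus
\[
\int\delta_2F\varphi\,dz=\int\delta_2\{\cosh(\mu^\T s)-1\}e^{\nu^\T r}\varphi\,dz.
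\]
Discard the positive part of $\delta_2$, and use $\cosh(\lambda y)-1\le2y\sinh(y)e^{(\lambda-1)|y|}$ for $1\le\lambda\le2$. Both $2w|y|$ and $\tau^{-n}|y|$ are at most $\tau^{-n/4}\|\theta\|$. Altogether,
\begin{equation}\label{eq:balance}
e^{\|\theta\|^2/2}(\pi_\psi-\pi_\phi)\ge
\int\Bigl[\tau^{-n}P^6-\bigl(\tau^{-5n/4}P^6+\tau^{C-N}\one\{q\ge q_0\}\bigr)e^{\tau^{-n/4}\|\theta\|}\Bigr]dm_\theta.
\end{equation}
Call a slice \emph{outer} if $\tau^{n/4}\ge\|\theta\|$, and \emph{inner} otherwise. Let $\mathcal I$ be the integral of $\tau^{-n}P^6\,dm_\theta$ over the outer slices.

\emph{Step 4: outer slices.} Fix an outer slice with $q\ge q_0$ and identify it with $\mathbb M$. Put $f=\varphi e^{\nu^\T r}\sinh(y)/y$. Its logarithm is Lipschitz with constant $\tau^C(1+\|\theta\|)\le\tau^{Cn}$. On the slice, $c$ and its derivatives are constants. Hence each of $\Omega$, $\check\Omega$ and $y$ is a polynomial in $(v,\omega)$ divided by a power of $\|DW^{-1}v\|^2$, and the degrees and powers are bounded by an absolute constant. These denominators lie between $\tau^{-C}$ and $\tau^C$. Also $\max|\check\Omega|=\max|\Omega|\ge\tau^{-2}$. Applying Lemma~\ref{lem:poly} to the numerator of $P^3y$ gives
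\begin{equation}\label{eq:slice}
\int_{\mathbb M}P^6y^2f\ \ge\ \tau^{-Cn}\max_{\mathbb M}y^2\int_{\mathbb M}f\ \ge\ \tau^{-Cn}\int_{\mathbb M}y^2f.
\end{equation}
The density in \eqref{eq:sigma} is constant on slices, and the exponential factor in \eqref{eq:balance} is at most $e$ on outer slices. So, for large $n$ and then large $N$, each of the two negative terms in \eqref{eq:balance} contributes at most $\mathcal I/4$ there. The outer slices contribute at least $\mathcal I/2$ in total.

Now take $z_0$ as in the statement and write $\tau_0=\tau(z_0)\ge\|\theta\|$. Consider the points whose coordinates $(x,v,\omega)$ are within $\tau_0^{-C}$ of those of $z_0$, with $x\ge x(z_0)$. They lie on outer slices with $\tau\le2\tau_0$, they satisfy $f\ge f(z_0)/e$, and their $\sigma$-measure is at least $\tau_0^{-CL}$. On every slice, $\max y^2\ge c_\infty\|\mu\|^2$. Moreover $\sinh(y)/y\ge e^{|y|}/(1+2|y|)$. The first inequality in \eqref{eq:slice} therefore gives
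\begin{equation}\label{eq:I}
\mathcal I\ge\|\mu\|^2\tau_0^{-CnL}\exp(\theta^\T z_0-\|z_0\|^2/2).
\end{equation}

\emph{Step 5: inner slices.} If an inner slice exists, then $\|\theta\|>(L/\eta)^{n/4}\ge4^{n/4}$. For large $n$, the inner slices satisfy $\|z\|\le\tau^C\le\|\theta\|^{1/2}$. Using $y\sinh y\le y^2e^{|y|}$ and $\int\varphi\,d\sigma\le L/c_\infty$, their negative contribution to \eqref{eq:balance} is at most $\|\mu\|^2\exp(3\|\theta\|^{3/2})$.

Choose $z_0=(s,r)\in\cS$ with $\|r\|=\eta^3\|\theta\|/4$, $s\perp Dr$ and $\|s\|^2=b$, as follows. If $\|\nu\|\ge\|\mu\|$, point $r$ along $\nu$ and take $\mu^\T s\ge0$. Otherwise point $s$ along $\mu$ and take $r\perp D^\T\mu$ with $\nu^\T r\ge0$. Since $\eta\|r\|\le\sqrt q\le\|r\|/\eta$,
\[
\theta^\T z_0-\frac{\|z_0\|^2}{2}\ge\eta^4\|\theta\|^2\left(\frac1{4\sqrt2}-\frac1{16}\right)-\frac L\alpha\ge\|\theta\|^{7/4}
\]
for large $n$. Also $q(z_0)\ge\|\theta\|\ge q_0$, $\tau_0\le\|\theta\|^3$ and $CnL\log\tau_0\le\|\theta\|$. By \eqref{eq:I}, the negative contribution of the inner slices is at most $\mathcal I/4$.

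In all cases the right side of \eqref{eq:balance} is at least $\mathcal I/4$. Inequality \eqref{eq:margin} follows from \eqref{eq:I} after increasing $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\vartheta_j=\arctan(\beta_0k_j)$ and $\zeta_j=J_j-iE_j=k_j/(1+i\beta_0k_j)$. Then
\[
\zeta_l-\zeta_j=(k_l-k_j)\cos\vartheta_j\cos\vartheta_l\,e^{-i(\vartheta_j+\vartheta_l)}.
\]
Put $n_0=k_4\cos^2\vartheta_1$. Let $\bar J$ and $\bar E$ be the first four rows of $J/n_0$ and $(E-E_4I)/n_0$. Their norms are at most one, and $\Theta\subset\bar\Theta$.

Take $D=W=I$ and $q\ge1$. Evaluate \eqref{eq:omega} at $r=\sqrt{q/2}\,(e_1+e_3)$ and $s=\sqrt{b/2}\,(e_2+e_4)$, which is a point of $\cS$. The sum vanishes because $E$ is diagonal. Reducing the determinant modulo $s$ and $r$ gives
\[
|\Omega|=\frac{qb}{4cn_0^2}\,\bigl|b'(J_3-J_1)(J_4-J_2)+(E_3-E_1)(E_4-E_2)\bigr|.
\]
The second product is nonnegative, since $E_j$ is monotone in $k_j$. As $b'\le1$, the expression inside the absolute value is at least $b'$ times
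\[
\operatorname{Re}\{(\zeta_3-\zeta_1)\overline{(\zeta_4-\zeta_2)}\}
=(k_3-k_1)(k_4-k_2)\cos(\vartheta_2-\vartheta_1+\vartheta_4-\vartheta_3)\prod_{j=1}^4\cos\vartheta_j.
\]
The first cosine is at least $\cos(\vartheta_4-\vartheta_1)\ge k_1/k_4$, and $\cos\vartheta_j\ge(k_1/k_4)\cos\vartheta_1$ for $j=2,3,4$. The display is therefore at least $\eta n_0^2$. Since $b'\ge1/L$, we get $|\Omega|\ge\eta/(4L)\ge\tau^{-2}$.

Proposition~\ref{prop} now applies with $q_0=1$. The gain in \eqref{eq:margin} is positive whenever $\mu\ne0$, that is, whenever $\beta\ne\beta_0$ and $\gamma\ne0$. \qed

\subsection{Proof of Theorem~\ref{thm:many}}

Apply Theorem~\ref{thm:main} with $\cB=\{Q_R\ge1,\ \max_jS_j^2>2(N+1)\log\tau\}$. Its conditional null probability is at most $L\tau^{-N-1}\le\tau^{-N}$. Under \eqref{eq:sparse}, $\|\nu\|^2=o(L)$, so $Q_R/L\to1$ in probability. Hence $\PP(\cB)\to1$ and $\pi_{\psi_L}\to1$.

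Given $R$, the mrCLR test depends only on $S^\T u\sim N(\mu^\T u,1)$ and on the length of the projection of $S$ onto $u^\perp$. These two variables are independent. We have $\mu^\T u=O_p\{\|\mu\|(1+\|\nu\|)/\sqrt L\}\to0$. The law of the length does not change if the mean of the projection is rotated uniformly within $u^\perp$. Let $U$ be one coordinate of a uniform unit vector in $\reals^{L-1}$. The chi-square divergence of the resulting mixture from $N(0,I_{L-1})$ is at most
\[
\EE e^{\|\mu\|^2U}-1\le\exp\{\|\mu\|^4/(2L-2)\}-1\to0.
\]
Thus the conditional power of mrCLR tends to $\alpha$ in probability, and $\pi_\phi\to\alpha$.

For the last claim, let only $\gamma_1$ be nonzero. By \eqref{eq:means} we can choose $\beta$ so that $|\nu_1|\le|\mu_1|$. We can then scale $\gamma_1$ so that $\log(L/\eta)\ll\mu_1^2\ll\sqrt L$, which gives \eqref{eq:sparse}. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

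From here on, constants may depend on the design. We first record an observation. If $\theta\in\Theta$ and $0<\|\mu\|=o(\|\nu\|)$, then the angle between the lines through $\mu$ and $J\nu$ tends to zero. If also $\|\mu\|\to\infty$, it follows that
\begin{equation}\label{eq:diverge}
|S^\T JR|/\|JR\|\to\infty\qquad\text{and}\qquad|S^\T R|/\|R\|\to\infty
\end{equation}
in probability. Only the second statement uses that $J$ is positive definite.

\emph{Step 1: the available gain.} Let $\mathcal K=\{(s,r):s\perp r,\ \|s\|\le\|r\|\}$, and let $\rho(\theta)$ be the distance from $\theta$ to this cone. There is a unit vector in $\mathcal K$ whose inner product with $\theta$ is at least $\max(\|\mu\|,\|\nu\|)/\sqrt2\ge\|\theta\|/2$. A nearest point $(s,r)$ therefore has $\|\theta\|/3\le\|r\|\le\|\theta\|$. It lies within $\sqrt c$ of a point of $\cS$ with the same $r$. Use that point in \eqref{eq:margin} when $\theta$ is large, and a fixed point when $\theta$ is bounded. Whatever $\cB$ is, the gain of the test in Theorem~\ref{thm:main} is then at least
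\[
g(\theta)=\|\mu\|^2\exp\{-\rho(\theta)^2/2-C(1+\|\theta\|)\}.
\]

Clearly $\rho(\theta)\le\|\mu\|$. Equality forces $\mu=t\nu$ with $|t|\le1$. Indeed, if $\nu\ne0$ and $\mu$ has a nonzero component $\mu_\perp$ orthogonal to $\nu$, then $(\epsilon\mu_\perp,\nu)$ is closer to $\theta$ than $(0,\nu)$ for small $\epsilon>0$. If $\mu$ and $\nu$ are collinear with $\|\mu\|>\|\nu\|$, there are orthonormal $\omega,v$ with $\mu^\T\omega+\nu^\T v=\|\theta\|$. In that case $\rho^2\le\|\theta\|^2/2<\|\mu\|^2$.

Let $\mathcal E$ be the compact set of unit eigenvectors of the matrices $J-tE$ with $|t|\le1$. For $j\ge1$, let $\mathcal C_j$ be the set of $r\ne0$ whose direction is at distance at least $1/j$ from $\mathcal E$. Write $x=\|r\|$. For $0<\epsilon\le1$ and large $x$, define
\[
A^*_\epsilon(r)=\{s:\ |s^\T Jr|\le t_\epsilon(x)\|Jr\|,\ \|s\|\le\epsilon x\},
\]
where $t_\epsilon(x)$ is chosen to give null probability $1-\alpha$. Then $t_\epsilon(x)\to\sqrt{c_\infty}$ as $\epsilon x\to\infty$. Replacing $A(r)$ by this set changes the conditional power by
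\[
\Delta(r)=\PP_\mu\{S\in A(r)\}-\PP_\mu\{S\in A^*_\epsilon(r)\}.
\]
For a symmetric set $A$ of null probability $1-\alpha$,
\begin{equation}\label{eq:cosh}
\PP_\mu(S\in A)=e^{-\|\mu\|^2/2}\bigl[1-\alpha+\EE_0\{\one_A(S)(\cosh\mu^\T S-1)\}\bigr].
\end{equation}
Hence the negative part of $\Delta$ satisfies $\Delta^-(r)\le\|\mu\|^2x^2\exp(-\|\mu\|^2/2+\epsilon x\|\mu\|)$.

\emph{Step 2: no loss at nearby parameters.} Fix $j$. We claim that there is $\delta>0$, not depending on $\epsilon$, such that $\Delta(r)\ge0$ whenever $r\in\mathcal C_j$, $\theta\in\Theta$, $\|\theta-(0,r)\|\le\delta x$, and $x$ is large in terms of $j$ and $\epsilon$.

On $\mathcal C_j$ the angle between $r$ and $Jr$ is bounded away from zero. Also $\mu$ is a multiple of $J\nu-E\mu=Jr+O(\delta x)$. So for small $\delta\le1/2$ there are constants $0<a_1<a_2<1$ with
\[
|\mu^\T r|/x\le a_1\|\mu\|,\qquad |\mu^\T Jr|/\|Jr\|\ge a_2\|\mu\|.
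\]
Write $p(a,t)=\PP\{|N(a,1)|\le t\}$. For large $x$, the projection of $S$ onto $r^\perp$ has squared length at most $x^2/2$ with probability at least $1/2$. Thus
\[
\Delta(r)\ge\tfrac12p\bigl(a_1\|\mu\|,\sqrt{c_\infty/2}\bigr)-p\bigl(a_2\|\mu\|,2\sqrt{c_\infty}\bigr),
\]
which is positive when $\|\mu\|$ exceeds a constant.

For $\|\mu\|$ below that constant, note that $A(r)$ and $A^*_\epsilon(r)$ differ from slabs of half-width $\sqrt{c_\infty}$ by sets whose null probability tends to zero as $x\to\infty$. By \eqref{eq:cosh}, uniformly,
\[
\Delta(r)\ge p(a_1\|\mu\|,\sqrt{c_\infty})-p(a_2\|\mu\|,\sqrt{c_\infty})-o(1)\|\mu\|^2.
\]
On this range the difference of the first two terms is at least $\|\mu\|^2/C$. The claim follows.

\emph{Step 3: negligible loss elsewhere.} Consider the closed cone of pairs $(\theta,r)$ with $\theta\in\Theta$, $r\in\mathcal C_j\cup\{0\}$ and $\|\theta-(0,r)\|\ge\delta x$. On it, the continuous function
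\[
\|\mu\|^2-\rho(\theta)^2+\|r-\nu\|^2
\]
is positive away from the origin. Otherwise Step 1 would give $r=\nu\ne0$ and $\mu=t\nu$ with $\delta\le|t|\le1$. Since $\theta\in\Theta$, $r$ would be an eigenvector of $J-tE$, which contradicts $r\in\mathcal C_j$. By compactness and homogeneity, the function is at least $4\epsilon_j(\|\theta\|^2+x^2)$ for some $\epsilon_j\in(0,1/j]$. With $\epsilon=\epsilon_j$, such pairs satisfy
\[
\Delta^-(r)e^{-\|r-\nu\|^2/2}\le\|\mu\|^2x^2e^{-\rho(\theta)^2/2-\epsilon_j(\|\theta\|^2+x^2)}\le C_j\,g(\theta)\,x^2e^{-\epsilon_jx^2}.
\]
Combining this with Step 2, we can choose increasing numbers $x_j\ge j/\epsilon_j$ so large that
\begin{equation}\label{eq:loss}
\EE_\theta\bigl[\Delta^-(R)\one\{R\in\mathcal C_j,\ \|R\|\ge x_j\}\bigr]\le2^{-j-1}g(\theta)\qquad\text{for all }\theta\in\Theta.
\end{equation}

\emph{Step 4: the test.} Let $\mathcal G=\bigcup_j\{r\in\mathcal C_j:x_j\le\|r\|<x_{j+1}\}$. On the $j$th piece put $\phi^*=\one\{s\notin A^*_{\epsilon_j}(r)\}$. Let $\cB$ be the event that $Q_R\ge1$, $R\notin\mathcal G$, and $Q_S$ exceeds the $1-\tau^{-N}$ quantile of $\chi_L^2$. This quantile is $O(\log\tau)$. Let $\psi_0$ be the test constructed for this $\cB$ in Theorem~\ref{thm:main}, and put
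\[
\psi=\psi_0+(1-1/\tau)(\phi^*-\phi)\one\{R\in\mathcal G\}.
\]
On $\mathcal G$ we have $|\psi_0-\phi|\le1/\tau$, so $0\le\psi\le1$. The null rejection probability is $\alpha$. Summing \eqref{eq:loss} over $j$ gives $\pi_\psi-\pi_\phi\ge g/2$, so $\psi$ dominates mrCLR.

Suppose $\|\mu\|\to\infty$. Passing to subsequences leaves three cases. If $\nu$ is bounded, then $\psi=1$ with probability tending to one, because $\{s:\psi(s,r)<1\}$ is bounded, locally uniformly in $r$. If $\|\nu\|\to\infty$ and $\|\mu\|/\|\nu\|$ is bounded below, then with probability tending to one $\phi^*$ rejects on $\mathcal G$ and $\cB$ occurs off $\mathcal G$. If $\|\mu\|=o(\|\nu\|)$, then $\phi$ and $\phi^*$ both reject, by \eqref{eq:diverge}. In the last two cases $\tau\to\infty$ in probability. This proves uniform consistency.

For efficiency it remains to treat bounded $\mu$. By \eqref{eq:rank}, $\|\nu\|\to\infty$, the direction of $\nu$ tends to a vector $v$ with the same support as $\gamma_*$, and $\mu$ is asymptotically parallel to $Jv$. If $v\notin\mathcal E$, then $R\in\mathcal G$ with probability tending to one, and $\phi^*$ has conditional power $\pi^*+o_p(1)$. The diagonal entry $(k-t\beta_0k^2)/(1+\beta_0^2k^2)$ of $J-tE$ takes each value for at most two values of $k$. So $v\notin\mathcal E$ when the support carries three different ratios. Finally, if $\beta_0=0$ and $v\in\mathcal E$, then $Jv$ is parallel to $v$. In that case $\phi$ and $\phi^*$ both have conditional power $\pi^*+o_p(1)$, and $\PP(\cB)\to0$. \qed

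\subsection{Proof of Theorem~\ref{thm:mrclr}}

(a) As $Q_R\to\infty$, the ellipsoid \eqref{eq:ellipsoid} approaches the slab $(s^\T v)^2\le c_\infty$. Since $\mu=\beta J\nu$, we have $(\mu^\T v)^2\to e_va^2$. The minimum of $e_v$ is given by Kantorovich's inequality.

(b) First consider a ray with $\mu\perp\nu$ and $0<\|\mu\|<\|\nu\|$. Along it, $S^\T R/\|R\|$ converges in law to $N(0,1+\|\mu\|^2/\|\nu\|^2)$, and $Q_S/b(Q_R)\to\|\mu\|^2/\|\nu\|^2$. Hence
\begin{equation}\label{eq:ray}
\pi_\phi\to\PP\left\{\chi_1^2>c_\infty\frac{\|\nu\|^2-\|\mu\|^2}{\|\nu\|^2+\|\mu\|^2}\right\}<1.
\end{equation}

Conversely, suppose that $\|\mu\|\to\infty$ while the acceptance probability stays bounded below. Pass to a subsequence with $\theta/\|\theta\|\to(\mu_*,\nu_*)\in\Theta$. By \eqref{eq:ellipsoid}, the limit lies in $\mathcal K$. By \eqref{eq:diverge}, $\mu_*\ne0$. If $\|\mu_*\|=\|\nu_*\|$, acceptance would require $S^\T u=o_p(1)$. This has vanishing probability, because $S^\T u$ is conditionally normal with variance one. So uniform consistency fails if and only if $\Theta$ contains a point with $\mu\ne0$ at which
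\[
\sum_j(\nu_j+i\mu_j)^2=\|\nu\|^2-\|\mu\|^2+2i\mu^\T\nu
\]
is a positive real number.

By \eqref{eq:means}, this sum is $\sum_jw_je^{2i\Delta_j}$, where the $w_j\ge0$ are arbitrary and $\Delta_j=\arctan(\beta k_j)-\arctan(\beta_0k_j)$. The points of $\Theta$ with $J\nu=E\mu$ correspond to $\beta=\infty$. The angles $\Delta_j$ all lie in $(0,\pi)$ or all lie in $(-\pi,0)$. Their range is at most
\[
2\sup_{t>0}\{\arctan(\kappa t)-\arctan t\}=2\arctan\frac{\kappa-1}{2\sqrt\kappa},
\]
which is at most $\pi/2$ exactly when $\kappa\le3+2\sqrt2$. In that case the points $e^{2i\Delta_j}$ lie on a closed arc of length at most $\pi$ that omits $1$, so the sum cannot be a positive real number.

For larger $\kappa$, use the stated $\beta$ and $\beta_0$. The two extreme ratios give the angles $\Delta$ and $\pi-\Delta$, with $\cos\Delta=(\kappa-1)/(\kappa+1)$. Put equal weights on these two instruments and zero weight on the others. Then $\mu\perp\nu$, and the ratio in \eqref{eq:ray} equals $\cos2\Delta=(\kappa^2-6\kappa+1)/(\kappa+1)^2>0$. \qed

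\subsection{Proof of Theorem~\ref{thm:cqlr}}

Relabel the coordinates so that the leading $4\times4$ minor of the vectors \eqref{eq:four} is nonzero. Let $\bar J,\bar E$ be the first four rows of $J,E$. Evaluate \eqref{eq:omega} at $(\sqrt b\,s/\|s\|,\sqrt q\,r/\|Wr\|)\in\cS$ and let $q\to\infty$. By Lemma~\ref{lem:crit}, the first term divided by $q^2$ has a nonzero limit, while the sum is $O(q)$. Proposition~\ref{prop} therefore applies for large $q_0$ and small $\eta$.

If $D=J$, let $\cB$ be the event that $q\ge q_0$ and $Q_S$ exceeds the $1-\tau^{-N}$ quantile of $\chi_L^2$. Suppose $\|\mu\|\to\infty$. With probability tending to one, $\lambda\ge2$ if $\nu$ is bounded; $\cB$ occurs if $\|\nu\|\to\infty$ with $\|\mu\|/\|\nu\|$ bounded below; and $\phi_{J,W}$ rejects if $\|\mu\|=o(\|\nu\|)$, by the first part of \eqref{eq:diverge}. Hence the dominating test is uniformly consistent.

For either CQLR test, take $r=J^{-1}(e_1+e_3)$ and $s=\|Wr\|(e_2+e_4)/\sqrt2$. The leading minor of \eqref{eq:four} is then a real-analytic function on the connected set of positive definite covariance matrices. To show that it is nonzero almost everywhere, it suffices to find one matrix at which it is nonzero. Let $K>1$ and
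\[
E=K\diag(1,1,-1,-1,0,\dots,0),\qquad\Sigma_{11}=I,\qquad\Sigma_{21}=-E,\qquad\Sigma_{22}=I+E^2.
\]
Then $J=I$, and the vectors $s,\ r,\ r+Es,\ s-Er$ have a nonzero leading minor.

In this design, take $\mu=t(e_1+e_3)$ and $\nu=E\mu$. This point is a limit of alternatives, obtained by letting $\beta\to\infty$ with $\gamma=\mu/(\beta-\beta_0)$. It satisfies $\mu\perp\nu$ and $\|\nu\|=K\|\mu\|$, and it is an instance of the impossibility designs of \citet{mrs2026}. As $t\to\infty$, the power of the dominating test tends to one. By \eqref{eq:ray}, the power of both CQLR tests tends to $\PP\{\chi_1^2>c_\infty(K^2-1)/(K^2+1)\}$, which approaches $\alpha$ as $K\to\infty$. Continuity of power functions completes the proof. \qed

\end{document}
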